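# Exact Consistency Conditions for the Profile Likelihood Estimator in the Hub Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hub model, each observed group is assembled by an unobserved member called its hub. He et al. (2023) gave sufficient conditions for the maximum profile likelihood estimator to recover almost all hubs. This paper determines how far those conditions can be weakened. There are $T$ groups, a known set of $K\to\infty$ possible hubs, tie probabilities of order $d$, and a fraction $v$ of informative nodes. Assuming $dT/K\to\infty$, we give necessary and sufficient growth conditions for the estimator to be consistent in every model that satisfies their structural assumptions. When $d\asymp1/K$ and there are enough nodes, the required sample size is $T\gg K^{3/2}/(d\sqrt v)$. It rises to $T\gg K^2/(dv)$ when a null component allows hubless groups. In an explicit model with a strong signal, we locate the second threshold with its constant. Above it, almost all labels are correct. Below it, the estimator declares almost all groups hubless, although almost none are. Both thresholds come from the bias of the plug-in entropy, and a corrected estimator is consistent well below them.

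## 1 INTRODUCTION

Many social networks are seen only through the groups that their members form, such as flocks, parties or committees. The hub model of Zhao and Weko (2019) links such data to a network. One node initiates each group, and the other nodes join independently with probabilities given by their ties to that node. Since the initiators are not recorded, fitting the model involves clustering the groups by their hubs.

He et al. (2023), extending Zhao, Bickel and Weko (2020), studied this problem for the asymmetric hub model and for a variant with a null component. They proved that the maximum profile likelihood estimator mislabels a vanishing fraction of the groups. For the asymmetric model on $n$ nodes, their Theorem 3 requires
$$
T\gg \frac{K^2\log T}{dv},\qquad n\gg \frac{K^2\log K\,(\log^2T+\log^2d)}{dv^2}. \tag{1}
$$
With the null component, their Theorem 5 replaces $K^2$ by $K^4$ in the first condition and by $K^6$ in the second. We know of no later improvement and of no lower bound for this estimator.

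This paper has three aims. The first is to replace these conditions by necessary and sufficient ones. We keep the structural assumptions of He et al. and suppose that $dT/K\to\infty$, which (1) implies. The exact conditions place no upper limit on $T$. One of them, $T\gg K^{3/2}/(d\sqrt v)$, has an unexpected source. The profile likelihood overfits each parameter by about $1/2$. The next term of this overfit is convex in the class size, so it rewards labelings that make the classes unequal.

The second aim is to decide whether the null component is a real obstacle or only a difficulty in the proofs. It is real. The overfit is largest for a class of about $1.34/d$ groups. The null component allows the estimator to shrink every hub class and call the remaining groups hubless. In an explicit model we find the sample size at which this collapse stops, up to a factor $1+o(1)$.

The third aim is to separate the limits of the estimator from those of the data. We give a corrected criterion for which both thresholds are replaced by $T\gg K\log(K/v)/d$. Table 1 compares the results in one regime.

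**Table 1.** Sample sizes for label consistency when $d=1/K$, $v=1/2$, $n=2K^8$, and $T\gg K^2$ is polynomial in $K$.

| | Asymmetric model | With the null component |
|---|---|---|
| He et al. (2023), sufficient | $T\gg K^3\log K$ | $T\gg K^5\log K$ |
| Same estimator, necessary and sufficient (Theorems 1, 2) | $T\gg K^{5/2}$ | $T\gg K^3$ |
| Corrected estimator, sufficient (Theorem 4) | $T\gg K^2\log K$ | $T\gg K^2\log K$ |

## 2 THE PROFILE LIKELIHOOD OF THE HUB MODEL

### 2.1 Model setup

The nodes are $1,\dots,n$. The hub set $\{1,\dots,K\}$ is known (He et al. write $n_L$ for $K$), and the other $n_F=n-K$ nodes are *followers*. The label set $\mathcal K$ is $\{1,\dots,K\}$ in the asymmetric model and $\{0,1,\dots,K\}$ in the model with the null component. Label $0$ means hubless.

The groups $G^{(1)},\dots,G^{(T)}\in\{0,1\}^n$ are independent. Group $t$ has true label $z_*^{(t)}=i$ with probability $\rho_i$. Given this label, its entries $G_j^{(t)}$ are independent Bernoulli$(A_{ij})$ variables, with $A_{ii}=1$ for $i\ge1$. Let $t_{i*}$ be the number of groups with true label $i$, and put
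$$
m=T/K,\qquad \lambda=dm,\qquad q=vn/K,\qquad \Delta=dq .
$$
The following are the assumptions of He et al., written once for both models. All constants are positive.

- $H_1$: with probability tending to one, $c_{\min}m\le t_{i*}\le c_{\max}m$ for all $i\in\mathcal K$.
- $H_2$: $s_{\min}d\le A_{ij}\le s_{\max}d$ for all $i\in\mathcal K$ and $j\ne i$.
- $H_3$: each $i\ge1$ has a set $V_i$ of at least $q$ followers such that $A_{ij}-A_{i'j}\ge\tau d$ for all $j\in V_i$ and $i'\in\mathcal K\setminus\{i\}$.
- $H_4$: $A_{ik}\le c_0/K$ for all $i\in\mathcal K$ and all hub set members $k\ne i$.

Rounding $q$ up does not change $H_3$, and the sets $V_i$ must be disjoint. Also, $H_2$ and $H_4$ force $dK=O(1)$. We therefore call a sequence $(K,n,T,d,v)$ *admissible* if $q$ is a positive integer and
$$
K\to\infty,\qquad Kq\le n_F,\qquad dK=O(1),\qquad \lambda\to\infty .
$$
Only the last requirement is an added restriction. It says that the expected number of times a given node joins a given hub diverges. All limits below are taken along admissible sequences.

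A labeling $z\in\mathcal K^T$ is *feasible* if every group with a label $i\ge1$ contains node $i$. Other labelings have likelihood zero. For a feasible $z$, define the following counts.

- $t_k$ is the number of groups labeled $k$, with $t_0=0$ in the asymmetric model.
- $t_{ik}$ is the number of these whose true label is $i$.
- $N_{kj}$ is the number of groups labeled $k$ that contain node $j$.
- $T_e(z)$ is the number of mislabeled groups.

The profile log-likelihood is
$$
L_G(z)=\sum_{k\in\mathcal K}\sum_{j=1}^nF_{t_k}(N_{kj}),\qquad F_r(y)=y\log\frac yr+(r-y)\log\Big(1-\frac yr\Big),
$$
where empty classes contribute zero. Let $\hat z$ be any maximizer over the feasible labelings.

**Definition 1.** An estimator is *consistent* if its number of mislabeled groups is $o_p(T)$. It is *universally consistent* along an admissible sequence if it is consistent for every sequence of parameters $(\rho,A)$ that satisfies $H_1$–$H_4$ with some constants.

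Universal consistency of $\hat z$ is the conclusion of Theorems 3 and 5 of He et al.

### 2.2 Expansion of the profile likelihood

Write $P_j^{(t)}=A_{z_*^{(t)}j}$, and let $\bar A_{kj}$ be the average of $P_j^{(t)}$ over the groups labeled $k$. With $\mathrm{KL}$ the Bernoulli divergence, define
$$
D(z)=\sum_t\sum_{j>K}\mathrm{KL}\big(P_j^{(t)},\bar A_{z^{(t)}j}\big),\qquad
W(z)=\sum_{k}\sum_{j>K}t_k\,\mathrm{KL}\big(N_{kj}/t_k,\bar A_{kj}\big).
$$
Let $B(z)$ be the expectation of $W(z)$ given $z_*$, with $z$ held fixed. Thus $D$ is the population cost of mislabeling, and $B$ is the mean overfit. All proofs are in the Supplementary Materials.

**Lemma 1.** Under $H_1$–$H_4$ there is a constant $c>0$ such that, with probability tending to one, $D(z)\ge c\Delta T_e(z)-o(T\Delta)$ uniformly over feasible $z$.

**Lemma 2.** Under $H_1$–$H_4$, uniformly over feasible $z$,
$$
L_G(z)-L_G(z_*)=-D(z)-t_0\log K+B(z)-B(z_*)+O_p\big(\sqrt{TD(z)}+\sqrt{KnT}+T\big).
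$$
If $\epsilon\to0$ and $z$ is restricted to $T_e(z)\le\epsilon T$, then $O_p(\sqrt{KnT})$ can be replaced by $o_p(\sqrt{KnT})$.

He et al., following Choi, Wolfe and Airoldi (2012), isolate $W$ and bound it by counting the possible values of the estimates. Lemma 2 centers $W$ instead, so that its leading part can cancel between $z$ and $z_*$. To describe what remains, let
$$
g(x)=\mathbb E\big[Y\log(Y/x)\big],\quad Y\sim\text{Poisson}(x),\qquad g(0)=0 .
$$

**Lemma 3.** Let $N$ be a sum of $r\ge1$ independent Bernoulli variables with means $p_l\in[s_{\min}d,s_{\max}d]$. Let $\bar p$ be their average, and put $x=r\bar p$ and $W=r\,\mathrm{KL}(N/r,\bar p)$. The following hold uniformly as $d\to0$.

(a) $\mathbb P(W\ge u)\le2e^{-u}$ for $u\ge0$.

(b) For $x\ge1$,
$$
\mathbb EW=\frac12-\frac{\sum_l(p_l-\bar p)^2}{2x(1-\bar p)}+\frac{1+O(d+x^{-1/2})}{12x}.
$$

(c) $\mathbb EW=g(x)+o(1)$. Moreover, $g(x)=\frac12+\frac1{12x}+O(x^{-3/2})$ as $x\to\infty$.

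For equal $p_l$, the terms in (b) are the classical entropy bias terms of Miller (1955) and Harris (1975). The curve $2g$ is the mean Poisson deviance; see Kaastra (2017). By (c), the continuous function $g$ attains its maximum at some $x_*>0$, and
$$
\gamma:=g(x_*)-\tfrac12>0 .
$$
Numerically, $x_*\approx1.34$ and $\gamma\approx0.080$. The proofs do not use these values.

### 2.3 Consistency of the maximum profile likelihood estimator

Consider four growth conditions:
$$
\begin{aligned}
&(C_1)\quad \frac{dnv}{K}\to\infty, &\qquad& (C_2)\quad \frac{Td^2nv^2}{K^3}\to\infty,\\[2pt]
&(C_3)\quad \frac{T^2d^2v}{K^3}\to\infty, && (C_4)\quad \frac{Tdv}{K^2}+\frac{T\log K}{Kn}\to\infty .
\end{aligned}
$$
The four quantities equal $\Delta$, $m\Delta^2/n$, $m\lambda\Delta/n$ and $m(\Delta+\log K)/n$, respectively. The fraction of groups that contain several hub set members is of order $dK$. Up to passing to subsequences, the two regimes below cover all cases.

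**Theorem 1.** Consider the asymmetric hub model along an admissible sequence.

(i) If $dK\to0$, every feasible estimator is universally consistent.

(ii) If $\liminf dK>0$, then $\hat z$ is universally consistent if and only if $(C_1)$–$(C_3)$ hold.

**Theorem 2.** Consider the hub model with the null component along an admissible sequence.

(i) If $dK\to0$, then $\hat z$ is universally consistent if and only if $(C_4)$ holds.

(ii) If $\liminf dK>0$, then $\hat z$ is universally consistent if and only if $(C_1)$–$(C_4)$ hold.

Each condition excludes a different failure.

- Without $(C_1)$, even known parameters cannot decide between two hub set members in the same group.
- Without $(C_2)$, the estimator gains by sorting groups according to their noise.
- Without $(C_3)$, it gains from the term $1/(12x)$ by making class sizes unequal.
- Without $(C_4)$, it gains from the peak of $g$ by nearly emptying hub classes.

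All of our counterexamples belong to one family. In the *planted model* with parameter $\tau>0$, the sets $V_1,\dots,V_K$ are disjoint sets of $q$ followers, and
$$
A_{ij}=(1+\tau)d\quad(i\ge1,\ j\in V_i),\qquad A_{ij}=d\quad\text{for all other }j\ne i .
$$
The weights $\rho_i$ are equal unless stated otherwise. This model satisfies $H_1$–$H_4$ along every admissible sequence.

## 3 COLLAPSE ONTO THE NULL COMPONENT

### 3.1 A sharp threshold

Let $I(\tau)=(1+\tau)\log(1+\tau)-\tau$.

**Theorem 3.** Consider the planted model with the null component, equal weights and fixed $\tau>0$, along an admissible sequence with $\Delta/\log K\to\infty$. Put
$$
T_c=\frac{\gamma}{I(\tau)}\cdot\frac{K^2}{dv}.
$$

(i) If $\liminf T/T_c>1$, then $T_e(\hat z)/T\to0$ in probability.

(ii) If $\limsup T/T_c<1$, then the fraction of groups that $\hat z$ labels hubless tends to one in probability. In particular, $T_e(\hat z)/T\to1$ in probability.

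The threshold does not depend on $n$. Adding followers at fixed $v$ makes each group more informative about its hub, but it increases the overfit at the same rate.

### 3.2 A corrected criterion

Let $\psi$ be the digamma function, with the convention $0\,\psi(0)=0$, and put
$$
\tilde F_r(y)=y\{\psi(y)-\psi(r)\}+(r-y)\{\psi(r-y)-\psi(r)\}.
$$
This correction is borrowed from entropy estimation (Grassberger, 2003; Schürmann, 2004). Let $\tilde z$ maximize $\sum_{k\in\mathcal K}\sum_{j>K}\tilde F_{t_k}(N_{kj})$. The maximum is taken over the feasible labelings that give each hub set member at least half of the groups in which it is the only hub set member.

**Theorem 4.** In either model, $\tilde z$ is universally consistent along every admissible sequence that satisfies $(C_1)$, $(C_2)$ and $\lambda/\log(K/v)\to\infty$.

For comparison, $(C_3)$ reads $\lambda/\sqrt{K/v}\to\infty$. Take the planted model with the null component in the regime of Table 1, with $K^2\log K\ll T\ll K^3$. Then $\tilde z$ labels almost every group correctly, while $\hat z$ labels almost every group incorrectly.

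## 4 SUMMARY AND DISCUSSION

For $dT/K\to\infty$, we have found the weakest growth conditions under which the two label consistency theorems of He et al. (2023) remain true. Necessity is meant as in Definition 1: when a condition fails, a planted model with suitable fixed constants defeats the estimator. We have not treated bounded $dT/K$. The results concern global maximizers, and they make no claim about computation or about the marginal likelihood.

We close with related work. Profile likelihood methods for block models were analyzed by Bickel and Chen (2009), Choi, Wolfe and Airoldi (2012), and Flynn and Perry (2020). Bryant and Williamson (1978) showed that classification likelihood gives biased parameter estimates when components overlap. Theorem 3 has a different cause, since its components are well separated. Chandra, Canale and Dunson (2023) found degenerate posterior partitions in Bayesian mixtures whose dimension grows at a fixed sample size.

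The closest comparison is with isotropic Gaussian mixtures, where the profile likelihood estimator is exact $K$-means. Even, Giraud and Verzelen (2024) proved that it attains the optimal separation rate, and their two conditions correspond to $(C_1)$ and $(C_2)$ up to logarithms. In that model the mean overfit is the same for every nonempty class. For sparse binary data it depends on the class size, which produces $(C_3)$ and $(C_4)$ and makes the estimator polynomially suboptimal.

## Supplementary Materials

### A Proofs in Section 2.2

Positive constants $c,C$ may change from line to line, and inequalities are asserted for large $K$. Admissibility gives $m=\lambda/d\gg K$, $q\le n/K$ and $n/2\le n_F\le n$.

The *hub data* consist of $z_*$ and the first $K$ entries of every group. Call a group *pure* if it contains no hub set member other than its true hub. A pure hubless group thus contains none. Let $h_t$ be the number of hub set members in group $t$. For $k\ge1$ and $i\ne k$, let $M_{ik}$ count the groups with true label $i$ that contain $k$. With probability tending to one:

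- (E1) The bounds in $H_1$ hold, and each true class contains at least $c_1m$ pure groups, for a constant $c_1>0$.
- (E2) $\sum_th_t^2\le CT$, and each hub set member appears in at most $Cm$ groups.
- (E3) $\max M_{ik}\le C(\lambda+\log K)=o(m)$.

Indeed, given $z_*$, each group is pure with probability at least $(1-c_0/K)^K$, and the $h_t$ are independent with bounded fourth moments. The bound on $\sum h_t^2$ follows from Chebyshev's inequality. The other bounds follow from Chernoff's inequality and union bounds.

Unless stated otherwise, we condition on hub data satisfying (E1)–(E3). The set of feasible labelings is then fixed, and the follower entries are independent. Every feasible labeling satisfies
$$
t_k\le Cm\ \ (k\ge1),\qquad t_0\le T_e+Cm,\qquad \sum_{i\ge1}\sum_{k\ne i}\frac{t_{ik}^2}{t_k}=o(T). \tag{2}
$$
For the last bound, the double sum is at most $\sum_k\max_{i\ge1,\,i\ne k}t_{ik}$. Now use $t_{ik}\le M_{ik}$ for $k\ge1$, and $t_{i0}\le Cm$.

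Call a class $k\in\mathcal K$ *small* if $t_k<c_1m/2$. A pure group can receive only its true label or the label $0$. Hence class $0$ is never small, and at most $Ct_0/m$ classes are small.

**Proof of Lemma 1.** On the range allowed by $H_2$, we have $\mathrm{KL}(p,p')\asymp(p-p')^2/d$. For $j\in V_i$, summing over the groups labeled $k$ gives
$$
\sum_t\big(P_j^{(t)}-\bar A_{kj}\big)^2=\frac1{t_k}\sum_{t<t'}\big(P_j^{(t)}-P_j^{(t')}\big)^2\ge\tau^2d^2\,\frac{t_{ik}(t_k-t_{ik})}{t_k}.
$$
The $V_i$ are disjoint, so $D(z)\ge c\Delta\sum_{i\ge1}\sum_{k\ne i}(t_{ik}-t_{ik}^2/t_k)$. Since $\sum_{i\ge1}\sum_{k\ne i}t_{ik}\ge T_e-Cm$, the result follows from (2). ∎

**Proof of Lemma 3.** Part (a) is Theorem 1 of Hoeffding (1963), the relative entropy form of Chernoff's bound, applied to each tail.

For (b), let $\phi(y)=r\,\mathrm{KL}(y/r,\bar p)$. Then $\phi(x)=\phi'(x)=0$ and $\phi''(y)=1/y+1/(r-y)$. Hence
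$$
\phi''(x)=\frac1{x(1-\bar p)},\qquad \phi'''(x)=-\frac{1+O(d)}{x^2},\qquad \phi^{(4)}(x)=\frac{2+O(d)}{x^3}.
$$
The remainder after the fourth-order Taylor polynomial is $O(|y-x|^5/x^4)$ on all of $[0,r]$. For $|y-x|\le x/2$ this is Taylor's theorem. Elsewhere each Taylor term obeys this bound, and so does $\phi(y)\le(y-x)^2/\{x(1-\bar p)\}$.

The variance of $N$ is $x(1-\bar p)-\sum_l(p_l-\bar p)^2$. Its second, third and fourth cumulants are all $x(1+O(d))$, and $\mathbb E|N-x|^5=O(x^{5/2})$ for $x\ge1$. The cubic and quartic terms therefore contribute $-1/(6x)$ and $1/(4x)$, up to the stated error. This proves (b).

For (c), it suffices to consider sequences with $d\to0$ and $x\to x_0\in[0,\infty]$. If $0<x_0<\infty$, then $W$ converges in law to $Y\log(Y/x_0)-Y+x_0$ with $Y\sim\text{Poisson}(x_0)$. If $x_0=0$, then $W\to0$ in probability. In both cases (a) gives uniform integrability, so $\mathbb EW\to g(x_0)$. Letting $d\to0$ in (b) now gives the expansion of $g$. If $x_0=\infty$, both $\mathbb EW$ and $g(x)$ tend to $1/2$. ∎

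**Proof of Lemma 2.** Write $L_G=L^H+L^F$, where $L^H$ contains the columns $j\le K$ and $L^F$ the follower columns.

*Hub columns.* The cells with $j=k$ contribute zero. The counts $N_{kj}$ in the other cells of $L^H$ add up to $S(z)=\sum_th_t-T+t_0$. Evaluating their likelihood at the parameter $1/K$ gives
$$
L^H(z)\ge-S(z)\log K-2T .
$$
For an upper bound use $F_r(y)\le y\log(y/r)$. Let $J_{kj}$ count the groups containing both $k$ and $j$. For $k\ge1$ we have $N_{kj}\le J_{kj}$, and (E2) gives $N_{0j}\le Cm$. Hence
$$
\begin{aligned}
N_{kj}\log\frac{N_{kj}}{t_k}&\le-N_{kj}\log K+\frac KmJ_{kj}^2+N_{kj}\log_+\frac m{t_k}\qquad(k\ge1),\\
N_{0j}\log\frac{N_{0j}}{t_0}&\le-N_{0j}\log K+N_{0j}\log\frac{CT}{t_0}.
\end{aligned}
$$
Given $z_*$ alone, $J_{kj}$ is a sum of independent indicators with mean $O(md+Td^2)=O(\lambda)$. Thus $(K/m)\sum_{k\ne j}J_{kj}^2=O_p(K^3\lambda^2/m)=O_p(T)$. By the Cauchy–Schwarz inequality, the last terms of the two lines add up to at most
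$$
\Big(\sum_th_t^2\Big)^{1/2}\Big(\sum_{k\ge1}t_k\log_+^2\frac m{t_k}+t_0\log^2\frac{CT}{t_0}\Big)^{1/2}\le CT .
$$
So $L^H(z)=-S(z)\log K+O_p(T)$ uniformly. Since $t_{0*}\log K=o(T)$,
$$
L^H(z)-L^H(z_*)=-t_0\log K+O_p(T). \tag{3}
$$

*Follower columns.* For fixed $z$ we have the identity
$$
L^F(z)-L^F(z_*)=-D(z)+W(z)-W(z_*)+\sum_{t}\sum_{j>K}\big(G_j^{(t)}-P_j^{(t)}\big)\log\frac{\bar A_{z^{(t)}j}\,(1-P_j^{(t)})}{P_j^{(t)}\,(1-\bar A_{z^{(t)}j})}.
$$
By $H_2$, the last sum has bounded independent terms and variance at most $CD(z)$. Each of $W(z)$ and $W(z_*)$ is a sum of at most $(K+1)n$ independent terms with the tails in Lemma 3(a). By Bernstein's inequality, with probability at least $1-Ce^{-u}$,
$$
\big|L^F(z)-L^F(z_*)+D(z)-B(z)+B(z_*)\big|\le C\big(\sqrt{uD(z)}+\sqrt{Knu}+u\big). \tag{4}
$$
There are at most $\sum_t(1+h_t)\le CT$ feasible pairs of a group and a label. Hence there are $e^{O(T)}$ feasible labelings. Those with $T_e\le\epsilon T$ are specified by at most $\epsilon T$ such pairs, so there are $e^{o(T)}$ of them. A union bound in (4), with $u=CT$ or a suitable $u=o(T)$, combines with (3) to give both assertions. ∎

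### B Proofs in Section 2.3

**Proof of sufficiency in Theorems 1 and 2.** There are $O_p(dKT)$ impure groups, and a mislabeled pure group has label $0$. Thus, uniformly over feasible labelings,
$$
T_e\le t_0+O_p(dKT). \tag{5}
$$
This proves Theorem 1(i).

By Lemma 3, a cell contributes at most $1/2+C/\lambda$ to $B(z)$ if its class is not small, and at most $2$ in any case. Each cell contributes at least $1/2$ to $B(z_*)$. Therefore
$$
B(z)-B(z_*)\le CKn/\lambda+Cnt_0/m. \tag{6}
$$
Suppose that $(C_4)$ holds or that there is no null component. Then $nt_0/m=o(1)(\Delta+\log K)t_0$. For any fixed $C$, Lemma 1 and (2) give
$$
\tfrac12D(z)+t_0\log K-Cnt_0/m\ \ge\ c\{\Delta T_e+(\Delta+\log K)t_0\}-o(T\Delta). \tag{7}
$$
In Lemma 2, bound $O_p(\sqrt{TD})$ by $D/2+O_p(T)$. Since $L_G(\hat z)\ge L_G(z_*)$, (6) and (7) show that $\hat z$ satisfies
$$
\Delta\frac{T_e}T+(\Delta+\log K)\frac{t_0}T\le o(\Delta)+O_p\Big(1+\sqrt{\frac nm}+\frac n{m\lambda}\Big).
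$$
Under $(C_1)$–$(C_3)$ the right side is $o_p(\Delta)$, so $\hat z$ is consistent, whatever the behavior of $dK$. Under $(C_4)$ alone the right side is $o_p(\Delta+\log K)$, so $t_0=o_p(T)$. If also $dK\to0$, consistency follows from (5). ∎

**Facts about the planted model.** With equal weights, Chernoff's inequality lets us assume that $t_{i*}=(1+o(1))m$ uniformly.

The value $\bar A_{kj}$ minimizes the sum of the divergences in its cell. Replacing it by $d$, and using $\mathrm{KL}((1+\tau)d,d)=(I(\tau)+o(1))d$, gives
$$
D(z)\le(I(\tau)+o(1))\,T\Delta\le\tau^2T\Delta\qquad\text{for every }z. \tag{8}
$$
For $j\in V_i$ we have $\bar A_{kj}=d(1+\tau t_{ik}/t_k)$. At most $\sqrt K$ indices $i$ have $t_{ik}/t_k>K^{-1/2}$. So in each nonempty class, $\bar A_{kj}=(1+o(1))d$ for all but $o(n)$ followers.

The second term in Lemma 3(b), summed over the followers in class $k$, has absolute value at most $q\sum_i\tau^2d\,t_{ik}/t_k\le\tau^2\Delta$. Let $B_k(z)$ be the contribution of class $k$ to $B(z)$. Lemma 3 gives, uniformly,
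$$
B_k(z)=\frac{n_F}2+(1+o(1))\frac{n_F}{12\,d\,t_k}+O(\Delta)\qquad\text{if class $k$ is not small}, \tag{9}
$$
$$
B_k(z)=n_F\,g(dt_k)+o(n)\qquad\text{for every }k. \tag{10}
$$
For (10) we used that $y\mapsto g(e^y)$ is uniformly continuous, since it has finite limits at both ends.

**Proof of necessity in Theorems 1 and 2.** It suffices to disprove consistency along a subsequence.

*Step 1: the null component is present and $(C_4)$ fails.* Along a subsequence, $m(\Delta+\log K)\le C'n$ for a constant $C'$. In particular $m=o(n)$, so $\sqrt{KnT}+T=o(Kn)$.

Take the planted model with $\tau=1$. Give each hub $i\le K/2$ the weight $\beta/K$, for a small constant $\beta>0$, and divide the remaining weight equally among the other labels. This model satisfies $H_1$–$H_4$. If $\hat z$ were consistent, Lemma 2, (2) and (6) would give $L_G(\hat z)-L_G(z_*)=o_p(Kn)$.

Form $z'$ from $z_*$ as follows. Each hub $i\le K/2$ keeps its first $\lfloor x_*/d\rfloor$ groups, and its other groups get label $0$. This is possible because $\lambda\to\infty$. By (10),
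$$
B(z')-B(z_*)\ge(\gamma/4-o(1))Kn .
$$
With probability tending to one, at most $(1+o(1))\beta T/2$ groups move. Only class $0$ contributes to $D(z')$. The argument for (8) then gives
$$
2D(z')+t_0\log K\le\beta T(\Delta+\log K)\le\beta C'Kn .
$$
If $\beta<\gamma/(8C')$, Lemma 2 yields $L_G(z')-L_G(z_*)\ge\gamma Kn/8$ with probability tending to one. Thus $\hat z$ is not consistent.

In the remaining steps, $\liminf dK>0$, the weights are equal, and $(C_4)$ holds if the null component is present.

*Step 2: $(C_1)$ fails.* Take $\tau=1$ and a subsequence with $\Delta=O(1)$. In this step we do not condition on the hub data. With probability bounded away from zero, a group has a hub and exactly one other hub set member. Given this event and the unordered pair of members, each is the hub with probability $1/2$.

The two laws of the follower entries have divergence $O(\Delta)$. Any test between them therefore errs with probability at least $\frac14e^{-O(\Delta)}$ (Tsybakov, 2009, Lemma 2.6). The other groups are independent of this one. Hence every estimator has $\mathbb ET_e\ge cT$.

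*Step 3: reduction when $(C_1)$ holds but $(C_2)$ or $(C_3)$ fails.* Put
$$
a=\sqrt{KnT},\qquad b=Kn/\lambda .
$$
Along a subsequence, $T\Delta=O(a+b)$. Hence both $T$ and $K\Delta$ are $o(a+b)$. We claim that, for any fixed $\tau$, consistency of $\hat z$ implies
$$
L_G(\hat z)-L_G(z_*)=o_p(a+b). \tag{11}
$$
Choose $\epsilon\to0$ such that $T_e(\hat z)\le\epsilon T$ with probability tending to one. For a class that is not small, (9) gives
$$
B_k(z)-B_k(z_*)\le\frac{Cn|t_k-t_{k*}|}{m\lambda}+o(n/\lambda)+O(\Delta).
$$
Since $\sum_k|t_k-t_{k*}|\le2T_e$, every labeling with $T_e\le\epsilon T$ satisfies $B(z)-B(z_*)\le o(a+b)+Cnt_0/m$. The second assertion of Lemma 2, together with (7), proves (11).

Along a further subsequence, either $a=o(b)$ or $b=O(a)$. We contradict (11) in each case. In Steps 4 and 5, the constants do not depend on $\tau\in(0,1]$.

*Step 4: $a=o(b)$.* Form $z'$ from $z_*$ by relabeling every group that has a hub $i\le K/2$ and contains a hub set member larger than $K/2$. Its new label is the first such member. No class becomes small, and class $0$ is unchanged.

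Since $\liminf dK>0$, at least $cT$ groups move with probability tending to one. The first half of the hub classes then holds $yT$ groups with $y\le1/2-c$, and the second half holds at most $(1-y)T$. By convexity,
$$
\sum_{k\ge1}\frac1{t_k}\ge(1-o(1))\frac{K^2}{4T}\Big(\frac1y+\frac1{1-y}\Big)\ge(1+c)\frac Km .
$$
In contrast, $\sum_{k\ge1}1/t_{k*}=(1+o(1))K/m$. So (9) gives $B(z')-B(z_*)\ge cb$, while (8) gives $D(z')\le C\tau^2b$. For small $\tau$, Lemma 2 yields $L_G(z')-L_G(z_*)\ge cb/2$ with probability tending to one. This contradicts (11).

*Step 5: $b=O(a)$.* Here $T\Delta=O(a)$. We construct a labeling that fits the noise while preserving all class sizes.

For distinct $i,k\ge1$, say that a group has *type* $(i,k)$ if its hub is $i$ and its only other hub set member is $k$. Let $r_{ik}=r_{ki}$ be the largest integer such that both type $(i,k)$ and type $(k,i)$ occur at least $2r_{ik}$ times. Given $z_*$, each type count is binomial with mean at least $c\lambda$. So each $r_{ik}$ is at least $c\lambda$ with probability $1-o(1)$, uniformly. By Markov's inequality applied to the number of exceptions, we may assume that the hub data satisfy
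$$
\sum_kr_k\ge cK^2\lambda\ge cT,\qquad\text{where } r_k=\sum_{i\ne k}r_{ki}.
$$

Using only the hub data, form $r_{ik}$ disjoint pairs of groups of each type $(i,k)$. Let $\mathcal Z'$ consist of the labelings that give label $i$ to one group of each such pair and label $k$ to the other, and leave all unpaired groups correctly labeled. Every $z\in\mathcal Z'$ has $t_k=t_{k*}$ for all $k$. By (8) and (9),
$$
D(z)\le C\tau^2a,\qquad |B(z)-B(z_*)|=o(a)\qquad(z\in\mathcal Z'). \tag{12}
$$
Fix one labeling $z^0\in\mathcal Z'$. We will choose a random $z'\in\mathcal Z'$ such that
$$
\mathbb E\big[L^F(z')-L^F(z^0)\big]\ge ca. \tag{13}
$$

Let $U_{ij}$ count the unpaired groups with hub $i$ that contain follower $j$. These groups include the pure ones, so $U_{ij}$ is binomial with mean and variance of order $\lambda$. Let $\mu_{ij}$ be an integer median. Let $\xi_{ij}=\pm1$ be the sign of $U_{ij}-\mu_{ij}$, with ties randomized independently so that $\mathbb E\xi_{ij}=0$. Put $\theta=(nd)^{-1/2}$, which tends to zero.

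Consider a pair of type $(i,k)$ with follower vectors $X,X'$. Using independent randomization, keep the first group in class $i$ with probability
$$
\frac12\Big[1+\sin\Big(\theta\sum_{l>K}\xi_{il}(X_l-X_l')\Big)\Big],
$$
and keep the second otherwise. This defines $z'$.

Condition on the unpaired groups and the signs. The variables $X_l-X'_l$ are independent and symmetric. So entry $j$ of the kept group has mean
$$
A_{ij}+\tfrac12\mathbb E\Big[(X_j-X'_j)\sin\Big(\theta\sum_l\xi_{il}(X_l-X'_l)\Big)\Big]=A_{ij}+\xi_{ij}\delta_{ij},
$$
where
$$
\delta_{ij}=A_{ij}(1-A_{ij})\sin\theta\prod_{l>K,\ l\ne j}\big[1-2A_{il}(1-A_{il})(1-\cos\theta)\big].
$$
Each factor in the product is at least $1-2/n$, so $\delta_{ij}\ge cd\theta$. Entry $j$ of the other group has mean $A_{ij}-\xi_{ij}\delta_{ij}$.

The pairs are conditionally independent, and each contributes at most one group to a given class. Under $z'$, the count $N_{kj}$ therefore has the conditional law of
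$$
U_{kj}+\mathrm{Bin}(r_k,\,A_{kj}+\xi_{kj}\delta_{kj})+\sum_{i\ne k}\mathrm{Bin}(r_{ik},\,A_{ij}-\xi_{ij}\delta_{ij}),
$$
with independent binomials. Under $z^0$ the same holds with every $\delta$ equal to zero.

Write $F=F_{t_{k*}}$ and $\nabla f(y)=f(y+1)-f(y)$. For convex $f$, the map $p\mapsto\mathbb Ef(\mathrm{Bin}(r,p))$ is convex, with derivative $r\,\mathbb E\nabla f(\mathrm{Bin}(r-1,p))$. The signs $\xi_{ij}$, $i\ne k$, are centered and independent of each other and of $(U_{kj},\xi_{kj})$. By Jensen's inequality in one sign at a time, setting $\delta_{ij}=0$ for $i\ne k$ cannot increase $\mathbb EF(N_{kj})$. If $r_k\ge1$, the tangent line bound in the remaining parameter gives
$$
\mathbb EF(N_{kj}(z'))-\mathbb EF(N_{kj}(z^0))\ge r_k\delta_{kj}\,\mathbb E\big[\xi_{kj}w(U_{kj})\big].
$$
Here $w(u)=\mathbb E\nabla F(u+S)$, where $S=\mathrm{Bin}(r_k-1,A_{kj})+\sum_{i\ne k}\mathrm{Bin}(r_{ik},A_{ij})$ has mean $O(\lambda)$. If $r_k=0$, class $k$ is unchanged.

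Since $F''(y)\ge1/y$,
$$
w(u+1)-w(u)\ge\mathbb E\frac1{u+S+2}\ge\frac1{u+C\lambda}.
$$
We have $\mu_{kj}=O(\lambda)$, and $\mathbb P(U_{kj}\le\mu_{kj}-\sqrt\lambda)\ge c$ by the central limit theorem. Therefore
$$
\mathbb E\big[\xi_{kj}w(U_{kj})\big]=\mathbb E\big|w(U_{kj})-w(\mu_{kj})\big|\ge c/\sqrt\lambda .
$$
Summing over $k$ and $j$ gives a gain of at least $cTn\,d\theta/\sqrt\lambda=ca$. This proves (13).

Let $Q=\{L^F(z')-L^F(z_*)\}/a$. For small $\tau$, (12) and (13) give $\mathbb EQ\ge c$. A union bound in (4), with (12), gives $\mathbb P(|Q|>C(1+u))\le Ce^{-u}$, so $\mathbb EQ^2\le C$. By the Cauchy–Schwarz inequality, $\mathbb P(Q\ge c/2)$ is bounded away from zero. By (3), the hub columns change the criterion by only $O_p(T)=o_p(a)$. Since $z'$ is feasible, this contradicts (11). ∎

### C Proofs in Section 3

**Proof of Theorem 3.** Write $I=I(\tau)$. Since $n/K\ge q=\Delta/d\to\infty$, we have $n_F\sim n$. Pass to a subsequence along which
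$$
\gamma T/T_c=Im\Delta/n\to\omega\in[0,\infty].
$$
If $\omega=\infty$, then $(C_1)$–$(C_4)$ hold and $\hat z$ is consistent. Suppose that $\omega<\infty$. Then $T\Delta=O(Kn)$ and $T\log K=o(Kn)$. Lemma 2, (8) and (10) give, uniformly over feasible $z$,
$$
L_G(z)-L_G(z_*)=-D(z)+n\sum_{k\ge1}\big\{g(dt_k)-\tfrac12\big\}+o_p(Kn). \tag{14}
$$
For $y\in[0,1]$ we have $\mathrm{KL}((1+\tau)d,(1+\tau y)d)\ge d(I-o(1)-Cy)$. Apply this with $y=t_{ik}/t_k$ to the followers $j\in V_i$ and the groups with true label $i\ge1$ and assigned label $k\ne i$. By (2),
$$
D(z)\ge I\Delta T_e(z)-o(T\Delta).
$$

Let $e_k=1-t_{kk}/t_{k*}$, so that $T_e=m\sum_{k\ge1}e_k+o(T)$. Call a hub class *collapsed* if $t_k\le m/\sqrt\lambda$, and let $\alpha(z)$ be the fraction of hub classes that are collapsed. A collapsed class has $e_k=1-o(1)$ and $g(dt_k)-1/2\le\gamma$. Any other class has $dt_k\ge\sqrt\lambda$, so $g(dt_k)=1/2+o(1)$. Thus
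$$
\frac{L_G(z)-L_G(z_*)}{Kn}\le(\gamma-\omega)\,\alpha(z)-\frac\omega K\sum_{k\ge1\text{ not collapsed}}e_k+o_p(1). \tag{15}
$$

Suppose that $\omega>\gamma$. The first two terms on the right are nonpositive, while the left side is nonnegative at $\hat z$. Both terms therefore vanish in probability at $\hat z$. This proves (i).

Suppose that $\omega<\gamma$. Let every hub keep $\lfloor x_*/d\rfloor$ of its groups, and label all other groups $0$. By (8) and (14), the left side of (15) is at least $\gamma-\omega-o_p(1)$ for this labeling, and hence for $\hat z$. So $\alpha(\hat z)\to1$ in probability. By (2), the hub classes of $\hat z$ together contain at most $T/\sqrt\lambda+C(1-\alpha(\hat z))T=o_p(T)$ groups. Only $O(m)=o(T)$ groups are truly hubless, which proves (ii). ∎

**Proof of Theorem 4.** The groups whose only hub set member is $i$ consist of at least $c_1m$ pure groups with hub $i$ and, by (E3), $o(m)$ hubless groups. So $z_*$ satisfies the constraint that defines $\tilde z$, and no labeling that satisfies it has a small class.

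Since $|y\psi(y)-y\log y|\le1$, we have $|\tilde F_r-F_r|\le3$ on the integers $0,\dots,r$. The proof of (4) therefore applies to the corrected criterion, with $B$ replaced by
$$
\tilde B(z)=\sum_k\sum_{j>K}\big\{\mathbb E\tilde F_{t_k}(N_{kj})-F_{t_k}(t_k\bar A_{kj})\big\}.
$$
For $N\sim\mathrm{Bin}(r,p)$, equation (29) of Schürmann (2004) states that
$$
\mathbb E\big[N\{\psi(N)-\psi(r)\}\big]=rp\log p+rp\int_0^{1-p}\frac{y^{r-1}}{1-y}\,dy .
$$
Applying this to $N$ and to $r-N$ gives
$$
0\le\mathbb E\tilde F_r(N)-F_r(rp)\le(1-p)^r+p^r .
$$
In particular, $\tilde B(z_*)\ge0$.

The increments of $y\psi(y)$ equal $\psi(1)$ at $y=0$ and $\psi(y+1)+1$ at $y\ge1$. They increase, so $\tilde F_r$ is convex on the integers. Among sums of $r$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of a convex function (Hoeffding, 1956, Theorem 3). Every labeling without small classes therefore satisfies
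$$
\tilde B(z)\le CKn\,e^{-c\lambda}=CT\Delta\,\frac{K}{v\lambda}\,e^{-c\lambda}=o(T\Delta).
$$
A union bound in (4), Lemma 1 and the optimality of $\tilde z$ now give
$$
c\Delta T_e(\tilde z)\le o(T\Delta)+O_p\big(\sqrt{KnT}+T\big).
$$
By $(C_1)$ and $(C_2)$, the right side is $o_p(T\Delta)$. ∎
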